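# The Observation Cost of Influence Maximization Jumps at the Greedy Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner that does not know the influence probabilities of a network can run campaigns and pay, one node or edge at a time, to see how they spread. We determine how many observations it must buy to find $k$ seeds whose expected spread is at least $\alpha$ times the optimum, up to a small constant fraction of the network. Let $\alpha_k=1-(1-1/k)^k$ be the ratio of the greedy algorithm. For every fixed $k\ge2$, on networks with $n$ nodes and $m\le n^{5/4}/\log n$ edges, the answer is $\Theta(n)$ when $\alpha\le\alpha_k$ and $\tilde\Theta(m)$ when $\alpha>\alpha_k$. Any fixed improvement on greedy therefore costs as much as inspecting every edge. The lower bound is unconditional, and it allows unlimited computation, arbitrary seeds and adaptive observations of both nodes and edges. Its proof shows that long critical cascades can make the overlap between seeds almost invisible. For denser networks, we prove that ratios close to one require $\Omega(n(m/n)^{1-1/k})$ observations.**

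***Index Terms*—Influence maximization, costly observations, query complexity, approximation threshold, critical branching, lower bounds.**

## I. Introduction

A firm that promotes a product through a social network hands it to a few users and relies on word of mouth for the rest. *Influence maximization* (IM) is the problem of choosing these $k$ seeds so as to reach as many users as possible in expectation. In the *independent cascade* (IC) model, the greedy algorithm secures a fraction

$$\alpha_k:=1-(1-1/k)^k$$

of the optimum [2], [3]. This fraction decreases to $1-1/e$, and a better constant is NP-hard to obtain when $k$ is part of the input [4]. Online IM algorithms are therefore compared with a fraction $\alpha$ of the optimum, and the choice of $\alpha$ is regarded as a matter of computation.

In practice, the influence probabilities are unknown and data cost money. Sarıtaç, Karakurt and Tekin [1] modeled this by charging a price $c$ for each node or edge that the learner inspects. Their algorithms estimate every edge and pass the estimates to an offline approximation algorithm. The bill is thus proportional to the number $m$ of edges, whatever $\alpha$ is. Their lower bound treats the dependence on $c$ and on the horizon for $\alpha=1$, on a graph with $n$ nodes and $m=n/2$ edges. It leaves a basic question open. Must the firm pay for every relationship in the network, or only for every person?

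We show that the answer depends on $\alpha$ and changes exactly at $\alpha_k$. Up to the greedy ratio, a constant number of observations per person is enough. Beyond it, a constant number per relationship is necessary. Computational hardness plays no part in this. The jump already occurs for $k=2$, at the ratio $3/4$, where exhaustive search is easy.

The difficulty in proving such a bound is that the learner can look inside the diffusion. Seeds fall short of the optimum because their audiences overlap. In the usual hard instances, the overlap lies at nodes that are often active, and a few inspections reveal it. We construct a subnetwork that saturates like a single node, so that two sources feeding it achieve hardly more than one. Yet each of its nodes is almost never active, and seeding any of them has almost no effect. Overlap inside such subnetworks costs the firm influence while being nearly impossible to observe.

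Our results are the following.

- For fixed $k\ge2$ and $m\le n^{5/4}/\log n$, we determine the number of paid observations needed for every ratio $\alpha$, up to one logarithmic factor. The main result is the $\Omega(m)$ lower bound for every $\alpha>\alpha_k$.
- In the same range, we determine the horizon at which the average regret of [1] becomes small, for every price $c$.
- For denser networks, we show that near-optimal seeding needs $\Omega(n(m/n)^{1-1/k})$ observations.

Section II reviews earlier work, and Section III defines the problem. Section IV gives the upper bounds. Section V states the threshold theorem, Section VI treats dense networks, and Section VII concludes. The main proofs are in the appendices.

## II. Related Work

### A. Influence Maximization

When the probabilities are known, the ratio $1-1/e-\epsilon$ can be reached in close to linear time [5]–[7]. The number of complete simulations needed for IM is studied in [8].

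The closest work on costly information is by Eckles, Esfandiari, Mossel and Rahimian [9], whose criterion with an additive error $\epsilon n$ we adopt. They reach the ratio $1-1/e$ on undirected networks from $\tilde O(k^2)$ completely observed cascades. They also show that a learner restricted to edge queries needs $\Omega(n^2)$ of them for any constant ratio. Borgs et al. [5] prove a similar $\Omega(m+n)$ bound for adjacency lists. These two lower bounds rely on the learner being unable to see the states of nodes in a cascade. Once it can, $O(n)$ observations suffice for the greedy ratio.

Nemhauser and Wolsey [10] proved that $1-1/e$ is a barrier for algorithms that see only the values of a general submodular function. McGregor and Vu [11] found a threshold at the same constant for the memory of streaming coverage algorithms. Neither result limits a learner that can inspect and seed the interior of a cascade. We borrow the idea of a planted optimal set from [10] and the use of partition systems from [4].

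### B. Multi-Armed Bandits

Bandits with paid observations were introduced in [12]. Regret bounds for IM with free edge-level and node-level feedback appear in [13] and [14]. Greedy maximization from noisy values is analyzed in [15] and [16], and our $O(n)$ upper bound is an instance of that method. Tajdini, Jain and Jamieson [17] prove regret lower bounds for general submodular rewards, with only the reward observed and with a greedy solution as the benchmark. Table I compares the lower bounds.

**TABLE I. Comparison of Lower Bounds**

| | This work | [1] | [5], [9] | [10] |
|---|---|---|---|---|
| IC model | Yes | Yes | Yes | No |
| Node states can be observed | Yes | Yes | No | No |
| Bound grows with the average degree | Yes | No | Yes | No |
| Threshold in the ratio | Yes | No | No | Yes |

## III. Problem Description

### A. Definition of the Influence

The learner knows a directed graph with $n$ nodes and at most $m$ edges. Each edge $e$ has an unknown probability $p_e\in[0,1]$. In each epoch the learner chooses a set $S$ of at most $k$ seeds. Every edge is then *live* with its probability, independently across edges and epochs.

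The seeds are activated in slot 1. A node at distance $j$ from $S$ along live edges is activated in slot $j+1$. All other nodes stay inactive and have slot $\infty$.

Let $\sigma(S)$ be the expected number of active nodes, and let $\sigma^*:=\max_{|S|\le k}\sigma(S)$. The function $\sigma$ is monotone and submodular [2]. Excluding the seeds from the count, as in [1], changes it by at most $k$.

We work with a fixed context. Constant probabilities satisfy the Hölder assumption of [1], so our lower bounds also apply to the contextual problem.

### B. Definition of the Observation Cost and the Regret

No feedback is free. This is the case in the costly node-level setting of [1] and in [1, Th. 4]. Our upper bounds use only the node observation of [1], which tells whether a chosen node is active at the end of a chosen slot. Our lower bounds allow two stronger observations, made after the cascade has ended.

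1. *Node observation:* returns the slot of a chosen node.
2. *Edge observation:* returns a blank if the tail of a chosen edge is inactive, and otherwise tells whether the edge is live.

Observations may be chosen adaptively, within an epoch as well as across epochs.

*Definition 1:* $Q^*(\alpha,\epsilon)$ is the least $Q$ for which some randomized learner, making at most $Q$ observations, outputs a set $\hat S$ of at most $k$ nodes with

$$\mathbb E[\sigma(\hat S)]\ge\alpha\sigma^*-\epsilon n$$

on every instance with $n$ nodes and at most $m$ edges. The number of epochs and the computation are unrestricted.

Suppose that the learner seeds $S_t$ and makes $o_t$ observations in epoch $t$. Its regret in the sense of [1] is

$$R^\alpha(T):=\alpha T\sigma^*-\sum_{t=1}^T\sigma(S_t)+c\sum_{t=1}^To_t .$$

*Definition 2:* The *learning time* $T^*(\alpha,\epsilon)$ is the least $T\ge1$ for which some learner has $\mathbb E[R^\alpha(T)]\le\epsilon nT$ on every such instance.

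## IV. Upper Bounds on the Number of Observations

The results of this section follow from standard arguments. They are included to show that the main lower bound is tight.

*Theorem 1:* Let $0<\epsilon<1/2$.

(a) The ratio $\alpha_k$ can be reached with $O(nk^3\epsilon^{-2}\log(k/\epsilon))$ observations and as many epochs.

(b) The ratio 1 can be reached with $mM$ observations and $nM$ epochs, where $M=O(k\epsilon^{-2}\log(n/\epsilon))$.

*Proof:* See Appendix A. ■

*Proposition 1:* Fix $k$, $\alpha\in(0,1]$ and $\epsilon\le\alpha/10$. If $n$ and $m/n$ exceed a suitable constant, then $Q^*(\alpha,\epsilon)=\Omega(n)$. Moreover, $T^*(\alpha,\epsilon)=\Omega(n)$ for every $c\ge0$.

*Proof:* See Appendix A. ■

## V. The Threshold at the Greedy Ratio

### A. Lower Bound on the Number of Observations

*Theorem 2:* There is an absolute constant $a$ with the following property. Let $k\ge2$ and $\alpha_k<\alpha\le1$, and put

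$$\gamma:=\frac{\alpha-\alpha_k}{10},\qquad m':=\min\left\{m,\frac{n^{5/4}}{\log n}\right\}.$$

If $m'\ge(k/\gamma)^an$ and $\epsilon\le\gamma^2/4$, then

$$Q^*(\alpha,\epsilon)\ge(\gamma/k)^a\,m' .$$

The bound holds even on acyclic graphs.

*Proof:* See Appendix B. ■

Together with Section IV, this gives the threshold.

*Corollary 1:* Fix $k\ge2$, $\alpha\in(0,1]$ and a sufficiently small $\epsilon>0$. There is a constant $C$ such that, for $Cn\le m\le n^{5/4}/\log n$,

$$Q^*(\alpha,\epsilon)=\begin{cases}\Theta(n)&\text{if }\alpha\le\alpha_k,\\ \tilde\Theta(m)&\text{if }\alpha>\alpha_k,\end{cases}$$

where $\tilde\Theta$ hides one factor of $\log n$.

*Remark 1:* The constants in Theorems 1 and 2 are polynomial in $k$. The jump thus persists, up to factors $n^{o(1)}$, when $k\to\infty$ with $k=n^{o(1)}$. It then takes place at $1-1/e$.

We outline the construction, in which $D$ is of the order of $m'/n$. Its basic part is a *gate*, a critical branching network with $\Theta(D)$ layers. Each node of a gate is active with probability $O(1/D)$. In one layer, two cascades therefore collide on only a fraction $O(1/D)$ of their nodes. Over all the layers these collisions add up, and the gate saturates.

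For each of $D$ colors, $k$ *brokers* divide the gates among themselves. The $k$ brokers of one color feed every gate, while $k$ brokers of different colors feed about a fraction $\alpha_k$ of them. Each of $\Theta(n)$ candidate seeds activates a broker of an unknown color. One planted group of candidates activates all the brokers of a single color.

The gates conceal which broker a candidate activates. To recognize a planted candidate, the learner must in effect guess its color. This takes $\Omega(D)$ observations per candidate and $\Omega(nD)$ in total.

### B. Consequence for the Regret

*Corollary 2:* Under the conditions of Corollary 1, uniformly in $c\ge0$,

$$T^*(\alpha,\epsilon)=\begin{cases}\Theta(n+c)&\text{if }\alpha\le\alpha_k,\\ \tilde\Theta(n+cm/n)&\text{if }\alpha>\alpha_k.\end{cases}$$

*Proof:* For the upper bounds, run a learner from Theorem 1 with accuracy $\epsilon/2$ and then repeat its output. If it uses $T_0$ epochs and $Q$ observations, the expected regret is at most $nT_0+cQ+\epsilon nT/2$.

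For the lower bounds, let $c>0$ and suppose that $\mathbb E[R^\alpha(T)]\le\epsilon nT$. The expected number of observations is then at most $2nT/c$. Halt the learner if it is about to exceed $2nT/(c\epsilon)$ observations. By Markov's inequality, this happens with probability at most $\epsilon$. If it is not halted, output the seed set of a uniformly random epoch. This shows that $Q^*(\alpha,2\epsilon)\le2nT/(c\epsilon)$. Now apply Corollary 1 and Proposition 1. ■

The two learning times separate when $c$ is large compared with $n^2/m$. For example, suppose that rewards are scaled to $[0,1]$ and the price is a constant on that scale, as in [12]. Then $c=\Theta(n)$, and the learning time jumps from $\Theta(n)$ to $\tilde\Theta(m)$.

## VI. Extension to Dense Networks

The gates occupy about $D^4\log D$ nodes, which limits Theorem 2 to average degrees below $n^{1/4}$. For ratios close to one, a different construction works up to complete graphs.

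*Theorem 3:* For every $k\ge2$ there are constants $\epsilon_k,C_k>0$ such that, if $C_kn\log n\le m\le n^2$, $\alpha\ge1-\epsilon_k$ and $\epsilon\le\epsilon_k$, then

$$Q^*(\alpha,\epsilon)\ge\frac{n}{C_k}\left(\frac mn\right)^{1-1/k}.$$

*Proof:* See Appendix C. ■

In particular, there is no $\delta>0$ such that $O(n(m/n)^{1-\delta})$ observations suffice for near-optimal seeding for every fixed $k$. On complete graphs, the cost rises from $\Theta(n)$ at the greedy ratio to $\Omega(n^{2-1/k})$ near the optimum.

## VII. Conclusion

The greedy ratio is the exact limit of what a constant number of observations per person can guarantee. Above it, and for $m\le n^{5/4}/\log n$, the approach of [1], which samples every edge, has the best possible dependence on the size of the network up to a logarithm.

For denser graphs, our bounds leave the exact cost above $\alpha_k$ open. We also do not know whether the threshold stays at $\alpha_k$ when cascades last only a bounded number of slots.

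## Appendix A: Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1(a):* We use median elimination [18]. Given $n$ Bernoulli arms, it takes $O(n\eta^{-2}\log(1/\eta))$ samples. With probability at least $1-\eta$, it returns an arm whose mean is within $\eta$ of the largest.

Start from $S=\emptyset$. To sample arm $v$, seed $S\cup\{v\}$ and observe one uniformly random node at the end of the cascade. The mean of this arm is $\sigma(S\cup\{v\})/n$. Run median elimination with $\eta=\epsilon/(2k)$, add the returned node to $S$, and repeat $k$ times.

By monotonicity and submodularity, some node has marginal gain at least $(\sigma^*-\sigma(S))/k$. A successful step from $S$ to $S'$ therefore gives

$$\sigma^*-\sigma(S')\le(1-1/k)(\sigma^*-\sigma(S))+\eta n .$$

With probability at least $1-\epsilon/2$ all steps succeed, and the final spread is then at least $\alpha_k\sigma^*-\epsilon n/2$. ■

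*Proof of Theorem 1(b):* Seed a node alone and observe its children at the end of slot 2. This reveals which of its outgoing edges are live. Doing so $M$ times for every node yields $M$ independent live-edge graphs.

By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/2$ their average spread is within $\epsilon n/4$ of $\sigma(S)$ for all $|S|\le k$. Output a set that maximizes this average. ■

*Proof of Proposition 1:* Take $s=\lfloor n/2\rfloor$ candidates, each joined to $H=\lceil4k/\alpha\rceil$ hubs. Each hub has edges of probability 1 to its own $\ell=\lfloor n/(3H)\rfloor$ leaves. The remaining nodes are isolated. One uniformly random candidate $u$ has probability 1 on its edges, and the other candidates have probability 0.

We have $\sigma^*\ge H\ell\ge n/4$. A seed set without $u$ has spread at most $k(\ell+1)\le\alpha H\ell/2$, so it misses $\alpha\sigma^*$ by at least $\alpha n/8$.

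Until $u$ is seeded in an epoch with an observation, the answers do not depend on $u$. Hence the output after $Q$ observations contains $u$ with probability at most $k(Q+1)/s$. Likewise, $u$ is seeded within $T$ epochs with probability at most $kT/s$. Both bounds follow. ■

## Appendix B: Proof of Theorem 2

In this appendix, $C$ denotes a quantity bounded by an absolute power of $k/\gamma$. Its value may change from line to line. Note that $\gamma<1/25$. The integer $D$ is fixed in the second step, and it exceeds every such quantity that we need.

### First Step: The Gate

Put

$$L:=\lceil2D/\gamma\rceil,\qquad\Delta:=\left\lceil\frac{6kL^2}{\gamma D}\right\rceil,\qquad r:=2L\lceil k\log(2kD)\rceil .$$

Thus $D\le L\le\Delta\le CD$. Let $f(x):=1-e^{-x}$. For $1\le j\le k$, define $x_0(j):=j/D$ and $x_{t+1}(j):=f(x_t(j))$. Write $\bar x:=x_L(1)$.

We estimate these numbers by the classical reciprocal argument for critical branching [19]. The function $\psi(x):=1/f(x)-1/x$ has derivative $x^{-2}-(2\sinh(x/2))^{-2}>0$. It increases from $1/2$ to $1$ on $(0,\infty)$. Moreover,

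$$\frac1{x_L(j)}=\frac Dj+\sum_{t=0}^{L-1}\psi(x_t(j)).$$

Hence $\bar x\ge1/(2L)$ and $x_L(j)\le2/L$. Since $x_t(j)\ge x_t(1)$, we also have $0\le1/\bar x-1/x_L(j)\le D$. Multiplying by $x_L(j)$ gives

$$\bar x\le x_L(j)\le(1+\gamma)\bar x .\tag{1}$$

A *gate* has $L$ layers, each a copy of $[\Delta]^2$, and three kinds of edges.

- A node that *feeds* the gate has an edge of probability $f(1/D)$ to every node of layer 1.
- For $t<L$, node $(i,b)$ of layer $t$ has an edge of probability $1/\Delta$ to every node $(b,b')$ of layer $t+1$.
- Every node of layer $L$ has an edge of probability $q:=\gamma/(r\bar x\Delta^2)$ to an outside node, the *hub*.

Since $r\ge2L$, we have $q\Delta^2\le\gamma$.

Let $\rho_j$ be the probability that there is a live path through the gate from a given set of $j$ feeding nodes to the hub. Put $w_j:=-r\log(1-\rho_j)$, so that $w_0=0$. The first lemma says that the gate saturates.

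*Lemma 1:* $\gamma(1-2\gamma)\le w_1\le\dots\le w_k\le\gamma(1+3\gamma)$.

*Proof:* Monotonicity is clear. Activate $j$ feeding nodes, where $1\le j\le k$, and write $y:=k/D$.

Condition on the layers before layer $t$. The nodes of layer $t$ are then active independently. Node $(i,b)$ is active with a probability $\pi_i$ that depends only on $i$. Put $X_t:=\sum_i\pi_i/\Delta$, so that $X_1=x_1(j)$.

Let $Z_b$ be the number of active nodes of the form $(i,b)$ in layer $t$. The probabilities for the next layer are $\pi'_b=1-(1-1/\Delta)^{Z_b}$. They are conditionally independent, with common mean

$$1-\prod_i(1-\pi_i/\Delta).$$

This mean is at most $X_t$. It also lies in $[f(X_t),f(X_t)+X_t/\Delta]$, because $0\le e^{-z}-(1-z)\le z^2$ for $z\in[0,1]$. The variable $\pi'_b$ is a $(1/\Delta)$-Lipschitz function of $Z_b$, so its conditional variance is at most $X_t/\Delta$. Therefore

$$X_{t+1}=f(X_t)+\eta_t+\xi_t .$$

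Here $\eta_t\in[0,X_t/\Delta]$ is determined by the conditioning, and $\xi_t$ has conditional mean 0 and conditional variance at most $X_t/\Delta^2$.

It follows that $\mathbb E[X_t]\le y$ and $\mathbb E[X_t^2]\le y^2+Ly/\Delta^2\le2y^2$. Let $e_t:=(\mathbb E[(X_t-x_t(j))^2])^{1/2}$. Since $f$ is 1-Lipschitz,

$$e_1=0,\qquad e_{t+1}^2\le(e_t+2y/\Delta)^2+y/\Delta^2 .$$

Induction gives $e_{t+1}\le(2ty+\sqrt{ty})/\Delta$. As $Ly\ge1$, we obtain

$$e_L\le3Ly/\Delta\le\gamma/(2L)\le\gamma\bar x .$$

By (1), $(1-\gamma)\bar x\le\mathbb E[X_L]\le(1+2\gamma)\bar x$.

Let $Y$ be the number of active nodes in layer $L$. Then $\mathbb E[Y]=\Delta^2\mathbb E[X_L]$ and $qY\le\gamma$. Hence $\rho_j=\mathbb E[1-(1-q)^Y]$ lies between $(1-\gamma)q\mathbb E[Y]$ and $q\mathbb E[Y]$. This gives

$$\gamma(1-2\gamma)\le r\rho_j\le\gamma(1+2\gamma).$$

Finally, $\rho_j\le\gamma/2$ and $\rho_j\le-\log(1-\rho_j)\le\rho_j(1+\rho_j)$. ■

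The second lemma says that little happens at any one place in the gate.

*Lemma 2:* Each of the following events has probability at most $1/D$.

(i) A given edge of the gate, of any of the three kinds, is live.

(ii) A given feeding node or gate node has a live path to a given other gate node.

(iii) A given gate node has a live path to the hub.

*Proof:* Part (i) is immediate. The matrix of probabilities between consecutive layers is doubly stochastic with entries at most $1/\Delta$, and so are its positive powers. The expected number of live paths is therefore at most $f(1/D)$ or $1/\Delta$ in (ii), and it equals $q$ in (iii). ■

### Second Step: The Influence Graph

A *module* consists of $r$ gates with a common hub, $kD$ *brokers*, and $\ell$ *leaves*. The hub has an edge of probability 1 to each leaf. A broker is a pair $(z,i)$ with *color* $z\in[D]$ and *label* $i\in[k]$. Given a table $\chi:[D]\times[r]\to[k]$, broker $(z,i)$ feeds gate $g$ exactly when $\chi(z,g)=i$.

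For a set $B$ of at most $k$ brokers, let $j_g(B)$ be the number of them that feed gate $g$. Different gates have disjoint edge sets. Thus $B$ fails to reach the hub with probability $e^{-\Lambda(B)}$, where

$$\Lambda(B):=\frac1r\sum_{g=1}^rw_{j_g(B)} .$$

Let $\bar\Lambda(B)$ be the mean of $\Lambda(B)$ for a uniformly random table. It depends only on the list of multiplicities of the colors in $B$.

By Hoeffding's inequality, $|\Lambda(B)-\bar\Lambda(B)|>D^{-1/2}$ has probability at most $2e^{-2r/D}\le2(2kD)^{-2k}$. There are at most $(2kD)^k$ sets $B$. We can therefore fix a table with

$$|\Lambda(B)-\bar\Lambda(B)|\le D^{-1/2}\qquad\text{for all }|B|\le k.\tag{2}$$

The graph has $H:=\lceil k/\gamma^2\rceil$ disjoint copies of this module, with $\ell:=\lceil n/(2H)\rceil$. It also has $s:=\lfloor n/3\rfloor$ *candidates*. A candidate has no incoming edge, and it has an edge to every broker of every module. The remaining nodes are isolated.

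Apart from the leaves, the modules have at most $CD^4\log D$ nodes and $CD^5\log D$ edges in total. Set $D:=\lfloor m'/(C_0n)\rfloor$, where $C_0$ is a sufficiently large power of $k/\gamma$. Since $m'\le n^{5/4}/\log n$, these two numbers are at most $\gamma^2n/4$ and $nD$. The construction thus fits into $n$ nodes, and it has at most $n(HkD+D+1)\le m$ edges. A large exponent $a$ in the theorem makes $D$ and $n$ as large as we need.

Only the probabilities on the edges leaving the candidates are unknown. A candidate *assigned* to $(z,i)$ has probability 1 on its edge to broker $(z,i)$ in each module, and probability 0 on its other edges. We call $z$ its color. We use two kinds of random instances.

- Under $\mathbb P_0$, each candidate is assigned to $(z,1)$, with its own independent uniform color $z$.
- Let $N=(u_1,\dots,u_k)$ be a tuple of distinct candidates. Under $\mathbb P_N$, the candidates outside $N$ are assigned as under $\mathbb P_0$. One further independent uniform color $z^*$ is drawn, and $u_i$ is assigned to $(z^*,i)$.

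### Third Step: The Gap

*Lemma 3:* In every instance drawn from $\mathbb P_N$, every seed set $S$ disjoint from $N$ satisfies $\sigma(S)\le\alpha\sigma^*-\gamma^2n/2$.

*Proof:* When $N$ is seeded, each gate is fed by exactly one active broker. By Lemma 1,

$$\sigma^*\ge H\ell(1-e^{-w_1})\ge H\ell\gamma(1-3\gamma).$$

Now seed $S$. At most $k+\gamma^2n/4\le\gamma^2H\ell$ nodes other than leaves are active. At most $k$ modules contain a seed, and they have at most $k\ell\le\gamma^2H\ell$ leaves.

In any other module, the active brokers form a set $B$ of size at most $k$. They all have label 1, so their colors are distinct. Hence $\bar\Lambda(B)\le\alpha_kw_k$. By (2) and $D\ge\gamma^{-4}$, the hub is active with probability at most $\Lambda(B)\le\gamma(\alpha_k+4\gamma)$.

Altogether, $\sigma(S)\le H\ell\gamma(\alpha_k+6\gamma)$. Since $\alpha=\alpha_k+10\gamma$, we get $\alpha\sigma^*-\sigma(S)\ge\gamma^2H\ell\ge\gamma^2n/2$. ■

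### Fourth Step: Simulating the Planted Candidates

We bound the average performance over random instances, so the learner may be taken to be deterministic. Epochs without observations reveal nothing, and we delete them.

Fix $N$ and an integer $K$ with $1\le K\le D$. Call an epoch *relevant* if its seed set meets $N$. We *stop* the learner when it is about to seed two members of $N$ together, or to make a $(K+1)$th observation in relevant epochs. The *transcript* is the sequence of answers received until the learner stops or finishes. It involves at most $K$ relevant epochs.

*Lemma 4:* The laws of the transcript under $\mathbb P_0$ and $\mathbb P_N$ are at total variation distance at most $C\sqrt{K/D}$.

*Proof:* Draw the assignments from $\mathbb P$, where $\mathbb P$ is either $\mathbb P_0$ or $\mathbb P_N$. In both cases, each member of $N$ has a uniform color, and the colors in $N$ are independent of those outside $N$. We compare the real experiment with two simulations. Both answer truthfully in epochs that are not relevant. Such answers do not depend on the assignments in $N$.

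Consider a relevant epoch with seed set $S$ and $S\cap N=\{u\}$. Given a vector $\tau\in\{L+2,L+3,\infty\}^H$, the simulations answer as follows.

- Seeds have slot 1.
- An unseeded broker to which a candidate in $S\setminus\{u\}$ is assigned has slot 2.
- The hub of module $h$, if unseeded, has slot $\tau_h$. Unseeded leaves follow their hub by one slot.
- All other nodes are inactive.
- An edge whose tail is inactive by these rules gives a blank. Otherwise, it is reported dead if its tail is $u$, a broker or a gate node. The remaining edges have probability 0 or 1 and are reported truthfully.

It remains to specify the law of $\tau$. In module $h$, let $B_h$ be the set of seeded brokers, and let $B'_h$ be the set of all brokers that $S$ really activates. Define the law $\mu_h$ by

$$\mu_h(\tau_h>L+2)=e^{-\Lambda(B_h)},\qquad\mu_h(\tau_h=\infty)=e^{-\Lambda(B'_h)} .$$

This is the true law of the slot at which paths from the brokers first reach the hub.

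Let $B''_h$ consist of the brokers activated by $S\setminus\{u\}$ and one broker of a color not present among them. Define $\bar\mu_h$ in the same way as $\mu_h$, with $\bar\Lambda(B_h)$ and $\bar\Lambda(B''_h)$ in the exponents. This law does not depend on the assignment of $u$.

In simulation $\mathbb G$, the $\tau_h$ are independent with laws $\bar\mu_h$. Simulation $\mathbb G'$ is the same, except that it uses the laws $\mu_h$ whenever no other seed has the color of $u$.

Say that a *match* occurs if, in some relevant epoch, another seed has the color of $u$, or the learner observes a broker of that color or an edge incident with such a broker.

*(a) The simulation $\mathbb G$.* The transcript and the colors outside $N$ are jointly independent of the colors in $N$. In particular, the transcript has the same law for both choices of $\mathbb P$.

Each relevant epoch involves at most $k-1$ colors through its other seeds. Each observation involves at most one color. Hence

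$$\mathbb G(\text{match})\le kK/D .\tag{3}$$

*(b) Comparison of $\mathbb G'$ with $\mathbb G$.* Under a random table, a given gate is fed by none of $k-1$ given brokers with probability at least $1/k$. Independently, it is fed by a broker of a new color with probability $1/k$. Thus $\bar\Lambda(B''_h)-\bar\Lambda(B_h)\ge w_1/k^2$. Also $\bar\Lambda(B''_h)\le1$, and $\bar\Lambda(B_h)\ge w_1/k$ if $B_h\ne\emptyset$.

Each of the three masses of $\bar\mu_h$ is therefore at least $p_0:=\gamma/(6k^2)$. The one exception is the mass at $L+2$ when $B_h=\emptyset$, which vanishes under both $\mu_h$ and $\bar\mu_h$.

Suppose that no other seed has the color of $u$. Then $\bar\Lambda(B'_h)=\bar\Lambda(B''_h)$. By (2), corresponding masses of $\mu_h$ and $\bar\mu_h$ differ by at most $2D^{-1/2}$. Hence the nonzero masses of $\mu_h$ are at least $p_0/2$, and

$$\mathrm{KL}(\mu_h\|\bar\mu_h)\le\sum_{v:\,\bar\mu_h(v)>0}\frac{(\mu_h(v)-\bar\mu_h(v))^2}{\bar\mu_h(v)}\le\frac{12}{p_0D}.$$

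There are at most $KH$ such draws. By the chain rule and Pinsker's inequality, the joint laws of the assignments and the transcript satisfy

$$\mathrm{TV}(\mathbb G',\mathbb G)\le C\sqrt{K/D}.\tag{4}$$

*(c) Comparison of the real experiment with $\mathbb G'$.* Use the same assignments and the same live-edge graphs in both. Condition on the assignments and on the past. Consider a relevant epoch in which no other seed has the color of $u$.

Read $\tau_h$ from the live-edge graph, as the slot at which paths from the brokers first reach the hub of module $h$. These variables are independent with laws $\mu_h$, as $\mathbb G'$ requires. The observations made in this epoch of $\mathbb G'$ form a nonempty list $\mathcal L(\tau)$, which is determined by $\tau$.

For an observation $o$, define an event $A_o$ in the real cascade as follows.

- If $o$ is an unseeded gate node, $A_o$ is the event that it is active.
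- If $o$ is an edge leaving a broker or a gate node, $A_o$ is the event that it is live or that its tail is an active unseeded gate node.
- Otherwise, $A_o$ is empty.

If there is no match, the real answers to $\mathcal L(\tau)$ can differ from the simulated ones in only two ways. Either a seeded gate node has a live path to its hub, or $A_o$ occurs for some $o\in\mathcal L(\tau)$. The first event has probability at most $k/D$ by Lemma 2.

In a given module, each seed accounts for at most one active broker or seeded gate node. Lemma 2 thus gives $\Pr(A_o)\le(k+1)/D$. The event $A_o$ depends only on the edges of one module $h$. For every possible value $v$ of $\tau$,

$$\Pr(A_o,\ \tau=v)\le\Pr(A_o)\prod_{h'\ne h}\mu_{h'}(v_{h'})\le\frac{2(k+1)}{p_0D}\Pr(\tau=v).$$

Sum this over $o\in\mathcal L(v)$ and over $v$. The two events together have probability at most $(C/D)\,\mathbb E|\mathcal L(\tau)|$.

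The lists of all relevant epochs have total length at most $K$. The two transcripts therefore differ with probability at most $\mathbb G'(\text{match})+CK/D$. By (3) and (4), the law of the real transcript is within $C\sqrt{K/D}$ of its law under $\mathbb G$. That law is the same for $\mathbb P_0$ and $\mathbb P_N$, which proves the lemma. ■

### Fifth Step: Averaging Over the Planted Set

Suppose that the learner makes at most $Q$ observations, and let $N$ be uniformly random. Under $\mathbb P_0$, the run of the unstopped learner is independent of $N$.

A fixed seed set meets $N$ with probability at most $k^2/s$. It contains two members of $N$ with probability at most $k^4/s^2$. By Markov's inequality and a union bound, the probability under $\mathbb P_0$ that the learner is stopped or outputs a set meeting $N$ is at most

$$\frac{k^2Q}{sK}+\frac{k^4Q}{s^2}+\frac{k^2}{s}.\tag{5}$$

Given $N$, this event is determined by the transcript.

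Choose $K=\lfloor D/C_1\rfloor$, with $C_1$ a power of $k/\gamma$ so large that the distance in Lemma 4 is at most $\gamma^2/16$. If $Q\le\gamma^2sK/(64k^2)$, each term of (5) is at most $\gamma^2/64$. Under $\mathbb P_N$ with $N$ uniform, the output then meets $N$ with probability less than $\gamma^2/8$. By Lemma 3,

$$\mathbb E[\alpha\sigma^*-\sigma(\hat S)]\ge\gamma^2n/2-\gamma^2n/8>\epsilon n .$$

The learner thus fails on some instance. We conclude that $Q^*(\alpha,\epsilon)\ge\gamma^2sK/(64k^2)\ge m'/C$. ■

## Appendix C: Proof of Theorem 3

In this appendix, all constants depend only on $k$.

### First Step: A Small Network That Singles Out One Seed Set

*Lemma 5:* There are $\delta>0$, an integer $J$, probabilities $q_1,\dots,q_J$ and a function $\lambda$, all depending only on $k$, with the following property. Let $U$ be a set of nodes, and let $N\subseteq U$ have size $k$. Join every node of $U$ to each of $J$ *relays*, and join relay $j$ to a hub with probability $q_j$. For each $\theta\in\{0,1\}$, the probabilities on the edges leaving $U$ can be chosen so that

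$$\Pr(S\text{ does not reach the hub})=\exp\big(-\lambda(|S|)-\theta\delta\,\mathbf 1\{S=N\}\big)$$

for all $S\subseteq U$ with $|S|\le k$.

*Proof:* Fix distinct numbers $y_0,\dots,y_k\in(0,1)$. For $W\subseteq N$ and $0\le i\le k$, a relay of kind $(W,i)$ has incoming probability 1 from $W$, 0 from $N\setminus W$, and $1-y_i$ from each node of $U\setminus N$. If $S\cap N=A$ and $|S\setminus N|=t$, this relay stays inactive with probability

$$P_{W,i}(A,t):=\mathbf 1\{A\cap W=\emptyset\}\,y_i^t .$$

Given a positive vector $v=(v_{W,i})$, take $M$ relays of each kind. Join each relay of kind $(W,i)$ to the hub with probability $v_{W,i}/(M+v_{W,i})$. The hub then stays inactive with probability $\exp\big(F_M(v)(A,t)-F_M(v)(\emptyset,0)\big)$, where

$$F_M(v)(A,t):=\sum_{W,i}M\log\left(1+\frac{v_{W,i}P_{W,i}(A,t)}M\right)$$

for $A\subseteq N$ and $0\le t\le k$.

As $M\to\infty$, $F_M$ converges uniformly on compact sets to the linear map $F(v):=\sum_{W,i}v_{W,i}P_{W,i}$. The matrix of $F$ is the Kronecker product of a Vandermonde matrix and $k$ copies of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. It is therefore invertible.

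Put $\phi(t):=\sum_iy_i^t$. The positive vector $v^0_{W,i}:=(1-y_i)^{|W|}y_i^{k-|W|}$ satisfies $F(v^0)(A,t)=\phi(|A|+t)$. For small $\delta>0$, there is also a positive vector $v^1$ such that $F(v^1)$ is $F(v^0)$ lowered by $\delta$ in the single coordinate $(N,0)$.

Take a closed ball around $v^\theta$ inside the open positive orthant. For large $M$, the continuous map

$$v\mapsto v^\theta+F^{-1}\big(F(v)-F_M(v)\big)$$

sends this ball into itself. By Brouwer's theorem it has a fixed point $v$, and this point satisfies $F_M(v)=F(v^\theta)$.

This gives the required probabilities, with $\lambda(t)=\phi(0)-\phi(t)$. Finally, include the relays for both values of $\theta$, and give incoming probability 0 to the family that is not in use. ■

### Second Step: The Influence Graph

Let $D:=\lfloor m/(C_0n)\rfloor$ for a large constant $C_0$, and let $b:=\lceil D^{1/k}\rceil$. A *cluster* has $b$ candidates of each of $k$ types. A *transversal* consists of one candidate of each type, all from the same cluster.

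A *district* has $\lfloor D/(kb)\rfloor$ clusters and $J$ pools of $D$ nodes. Every candidate has an edge to every pool node of its district. Every node of pool $j$ has an edge of probability $q_j$ to one global hub, which has $\ell_0:=\lfloor n/(20k^2)\rfloor$ leaves. There are $\lfloor n/(4(J+1)D)\rfloor$ districts, and hence $\Gamma=\Theta(n/b)$ clusters.

We add $r=\Theta(\log n)$ *public* nodes, each with $\ell:=\lfloor n/(2r)\rfloor$ leaves. All edges to leaves have probability 1. Each cluster partitions the public nodes into $k$ parts. Its candidates of type $i$ have edges of probability 1 to the $i$th part. The remaining nodes are isolated. For suitable $C_0$ and $C_k$, the graph has at most $n(JD+r+2)\le m$ edges.

A transversal reaches all public nodes. Choose the partitions independently and uniformly at random. Any other set of at most $k$ candidates then reaches a given public node with probability at most $1-1/k^2$. Indeed, either it has fewer than $k$ members, or two of its members both reach that node with probability at least $1/k^2$.

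By Hoeffding's inequality and a union bound, for a large enough constant in $r$ we can fix partitions for which every such set reaches at most $(1-1/(2k^2))r$ public nodes. Every seed set other than a transversal then has spread at most

$$\left(1-\frac1{2k^2}\right)r\ell+k\ell+\ell_0+r+O(1)\le r\ell-\frac n{10k^2}.$$

The unknown probabilities are drawn as follows. Each cluster $g$ receives an independent uniformly random transversal $N_g$. In each district and each pool $j$, an independent uniformly random injection gives every cluster one node as its $j$th relay. The edges from a cluster to its own relays have the probabilities of Lemma 5 for $N_g$. Its other edges to the pools have probability 0.

Under $\mathbb P_0$, all clusters use $\theta=0$. Under $\mathbb P_g$, cluster $g$ alone uses $\theta=1$. In that case the spread of $N_g$ exceeds that of every other transversal by at least

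$$e^{-\lambda(k)}(1-e^{-\delta})\ell_0-O(1).$$

Hence there is a constant $\epsilon_k>0$ such that, under $\mathbb P_g$, every seed set $S\ne N_g$ satisfies

$$\sigma(S)\le\sigma^*-4\epsilon_kn .\tag{6}$$

### Third Step: Hiding the Planted Cluster

As before, the learner is deterministic and makes an observation in every epoch. Fix a cluster $g$. Call an epoch relevant if it seeds a candidate of $g$. Stop the learner before its $(K+1)$th observation in relevant epochs.

Consider a simulation in which all edges from $g$ to the pools are dead. When $t$ candidates of $g$ are seeded, the hub instead gets an additional independent chance $1-e^{-\lambda(t)}$ of being reached in slot 3. Given the random choices for the other clusters, the simulated transcript is independent of $N_g$ and of the positions of the relays of $g$. Its law does not depend on $\theta$.

By Lemma 5, the simulation can be coupled with $\mathbb P_0$ or with $\mathbb P_g$ so that the transcripts agree unless one of the following happens in a relevant epoch.

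- The seed set equals $N_g$.
- A relay of $g$ is seeded, is observed, or is an endpoint of an observed edge.

Indeed, outside these events the edges at the relays of $g$ affect the answers only through whether they reach the hub. That event has exactly the simulated probability, and it is independent of all other edges.

A given seed set equals $N_g$ with probability at most $b^{-k}\le1/D$. Given the other clusters, each relay of $g$ is uniform over at least $D/2$ positions. The coupling therefore fails with probability at most $(2k+1)K/D$.

Now let $g$ be uniformly random, and suppose that the learner makes at most $Q$ observations. Under $\mathbb P_0$, it is stopped or outputs a candidate of $g$ with probability at most $kQ/(\Gamma K)+k/\Gamma$. On average over $g$, we thus have

$$\mathbb P_g(\hat S=N_g)\le\frac{2(2k+1)K}D+\frac{kQ}{\Gamma K}+\frac k\Gamma .$$

Take $K=\lfloor D/(24(2k+1))\rfloor$. If $Q\le\Gamma K/(12k)$, the right side is at most $1/4$. By (6), the expected loss against $\sigma^*$ is then at least $3\epsilon_kn$, while Definition 1 permits at most $2\epsilon_kn$. Hence

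$$Q^*(\alpha,\epsilon)=\Omega(\Gamma D)=\Omega\big(n(m/n)^{1-1/k}\big).\qquad■$$
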